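# Global trajectory optimization under hard constraints for fully actuated robots of fixed dimension: Convex shadowing and smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Nonconvex optimization; Motion planning; Smoothed analysis

## Abstract

Convexification methods plan feasible motions for nonlinear robots, but they stop at stationary points, and finding a global optimum is NP-hard even in fixed dimension. This paper proves that the hardness does not survive a small random perturbation. We assume that the dynamics can be solved for the input, and that cost and constraints are built from smooth functions of boundedly many variables per stage. The constraints are hard. They may be nonconvex, couple consecutive states, and contain disjunctions, as polygonal obstacles do. A linear cost term and the constraint margins are drawn independently with densities at most $1/\sigma$.

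For the perturbed problem, the convex shadowing algorithm (CSA) either proves infeasibility or returns an exactly feasible trajectory certified to be within $\varepsilon$ of the global optimum. With probability $1-\delta$, its number of arithmetic operations and function evaluations is polynomial in the problem size, the smoothness bound, $1/\sigma$, $1/\delta$ and $\log(1/\varepsilon)$. No constraint qualification, growth condition or initial guess is needed. The problem is NP-hard again if either perturbation is omitted or if nonlinear underactuated dynamics are allowed. The degree of the polynomial grows linearly with the stage dimension, so the result is a complexity bound and not yet a real time method.

## 1. Introduction

A robot that plans by optimization faces a nonconvex problem, because its dynamics are nonlinear and its workspace contains obstacles. The plan should satisfy every constraint, it should be the best one available, and it should be computed in a predictable time. This paper asks when the three can be guaranteed together.

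Convexification addresses the first requirement. The convex feasible set algorithm [2] solves a sequence of convex programs inside the feasible region. Nonlinear dynamics leave that region without interior. Liu and Tomizuka [1] observed that an interior can be restored when the dynamic equation is solvable for the input, since slack variables then turn the equations into inequalities. The guarantee for their slack convex feasible set algorithm (SCFS) is convergence to a Karush–Kuhn–Tucker point, with no bound on time or suboptimality. On their planar benchmark, different solvers stop at costs near 1408, 1490 and 3487, and none can tell whether a better trajectory exists.

Global methods discretize the state. Donald, Xavier, Canny and Reif [3] approximate optimal motions of a point mass in time polynomial in $1/\varepsilon$, after giving up part of a safety margin. Zhang and Sun [4] solve nonconvex problems with $T$ stages and $d$ states in $O((2T/\varepsilon)^d)$ iterations, assuming an exact penalty. The closest general result is due to Bienstock and Muñoz [5]. They approximate polynomial programs of treewidth $k$ by linear programs whose size grows as $\varepsilon^{-k-1}$, and whose solutions may violate the constraints by a scaled $\varepsilon$. They also show that neither the violation nor the polynomial dependence on $1/\varepsilon$ can be removed unless P = NP. Del Pia and Khajavirad [6] recently showed that even box constrained quadratic programs are strongly NP-hard at treewidth two.

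In this paper, both defects are removed in the sense of smoothed analysis [7]. Suppose that the dynamics are solvable for the input, the data are smooth, and the stage dimension is fixed. After a random perturbation of the linear cost and of the constraint margins, the global optimum of the perturbed problem is computed with exact feasibility, with high probability in time polynomial in the problem size, the inverse perturbation size and $\log(1/\varepsilon)$ (Theorem 14). The property that [1] used to create convex feasible sets turns out to make global optimization tractable, and it cannot be dropped (Proposition 19).

The main tool is deterministic (Theorem 10). It is a dynamic programming step for nonsmooth semi-convex functions, in which only the negative curvature is paid for polynomially. Lipschitz constants and the coefficients of linear constraints enter through their logarithms. The step lets neighboring stages disagree, measures the disagreement in coordinates adapted to a convex sublevel set, and removes it exactly by a convex combination.

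Several ingredients are borrowed. Dynamic programming in a shrinking corridor is a classical local method [8], and duplicating and pricing shared variables is standard [4]. The adapted coordinates are barycentric spanners [9], and the smoothed maximum is Nesterov's [10]. Calmness for almost every right-hand side is due to Clarke [11], and generic quadratic growth is known for semialgebraic programs [12]; we need quantitative versions of both. The probabilistic plan, including the deletion argument in Lemma 18, follows the work of Beier and Vöcking [13] on binary programs. To our knowledge, Lemma 12 and Theorems 10 and 14 are new.

Section 2 states the problem. Section 3 develops the deterministic step, and Section 4 the global algorithm. Section 5 gives examples and counterexamples, and Section 6 concludes.

## 2. Problem formulation

### 2.1. The notations

After scaling, the state trajectory is a vector $\mathbf x\in X:=[0,1]^N$. There are $h$ stages. Stage $q$ has an input $u_q$ and a *window* $W_q\subset\{1,\dots,N\}$ of coordinates on which it depends. The restriction of $\mathbf x$ to a set $S$ is $\mathbf x_S$, and $\mathbf x_{[q]}:=\mathbf x_{W_q}$.

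A *list* $\mathbf z$ consists of one point $\mathbf z_{[q]}\in[0,1]^{W_q}$ for each stage. Its entries need not agree on shared coordinates. A trajectory is identified with the list of its windows, and for lists and trajectories alike
$$\|\mathbf z\|^2:=\sum_{q=1}^h\|\mathbf z_{[q]}\|_2^2 .$$
We write $(a)_+=\max\{a,0\}$.

An *operation* is a real arithmetic operation, a square root, a comparison, or an evaluation of a stage function with a subgradient. By the ellipsoid method, a convex function with Lipschitz constant $D$ on $[0,1]^k$ is minimized to accuracy $\tau$ with $O(k^2\log(2+kD/\tau))$ evaluations, each followed by $O(k^2)$ arithmetic operations [14]. Every convex program below has this form, apart from one rational linear program per step.

### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem*)**.**
$$
\begin{aligned}
\min_{\mathbf x\in Y,\ \mathbf u}\quad&\sum_q J_q(\mathbf x_{[q]},u_q)\\
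\text{s.t.}\quad&F_q(\mathbf x_{[q]})+H_q(\mathbf x_{[q]})u_q=0&&\text{for all }q,\\
&\max_{j\in C}\phi_j(\mathbf x_{[q]},u_q)\ge0&&\text{for all }q\text{ and }C\in\mathcal C_q .
\end{aligned}
$$

Each $C\in\mathcal C_q$ is a *clause*, which requires at least one of its inequalities to hold. An input bound is a clause with one member. A convex polygonal obstacle is a clause with one member per edge. There are $m\ge1$ functions $\phi_j$ in total, each belonging to one clause.

**Assumption 2** (*Stage Structure*)**.** The windows are nonempty, cover all coordinates, and have size at most $w$. Each stage $q\ge2$ has a parent $\pi(q)<q$ whose window contains the overlap $O_q:=W_q\cap(W_1\cup\dots\cup W_{q-1})$.

For an ordinary trajectory, $\pi(q)=q-1$ and a window consists of a few consecutive states. In general the stages form a tree, so every sparsity pattern of treewidth less than $w$ is allowed. Note that $N\le wh$, and that $\|\mathbf x-\mathbf x'\|^2\le wh$ on $X$.

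**Assumption 3** (*Linear Constraints*)**.** The set $Y\subset X$ is a nonempty polytope given by rational inequalities, each involving a single window. Their encoding length is $\langle Y\rangle$.

The set $Y$ holds the boundary conditions and any linear dynamics. It need not have interior, and it is never perturbed.

**Assumption 4** (*Dynamic Constraint*)**.** Each $H_q$ is square and nonsingular on $[0,1]^{W_q}$.

This is Assumption 5 of [1] without the requirement that $H$ be diagonal and positive, and it is what we mean by full actuation. We substitute $u_q=-H_q^{-1}F_q$, so that $J_q$ and $\phi_j$ become functions of the window alone.

**Assumption 5** (*Smoothness*)**.** After the substitution, every $J_q$ and $\phi_j$ is continuously differentiable on its cube. Its absolute value, the norm of its gradient and the Lipschitz constant of its gradient are at most a known $L\ge1$.

**Assumption 6** (*Perturbation*)**.** The variables $\xi_1,\dots,\xi_N,b_0,b_1,\dots,b_m$ are independent, take values in $[-1,1]$, and have densities at most $1/\sigma$, where $0<\sigma\le1$.

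**Problem 7** (*The Perturbed Problem*)**.**
$$
\min_{\mathbf x\in Y}\ J(\mathbf x):=\sum_qJ_q(\mathbf x_{[q]})+\xi^T\mathbf x
\quad\text{s.t.}\quad
v_C(\mathbf x):=\max_{j\in C}\big(\phi_j(\mathbf x)-b_j\big)\ge b_0\ \text{ for all }C. \tag{1}
$$

For a quadratic tracking cost, $\xi$ amounts to a displacement of the reference trajectory. The $b_j$ are safety margins. If they are nonnegative, every feasible point of Problem 7 is feasible for Problem 1. On $X$ we have $|J|\le B:=h(L+w)$.

## 3. The convex shadowing step

Hard constraints will be represented by exact penalties, which leads to the following problem.

**Problem 8** (*The Semi-convex Problem*)**.** Under Assumptions 2 and 3, minimize $f(\mathbf x)=\sum_qf_q(\mathbf x_{[q]})$ over $Y$, where each $f_q$ is $M$-Lipschitz and $f_q+\rho\|\cdot\|_2^2$ is convex on $[0,1]^{W_q}$.

The kinks of the penalty are the difficulty. At distance $R$ from the optimum, progress requires an error of order $R^2$. Rounding across a kink costs $M$ times the grid spacing, so a uniform grid would need about $(M/R)^w$ points per stage, which is unbounded as $R\to0$. The grids below have a size independent of $R$ and $M$.

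We take $Y=X$ until the last part of the proof of Theorem 10.

### 3.1. The relaxed problem

Fix a reference $\mathbf c\in X$ and a tolerance $\tau>0$. Define the convex functions
$$G_q(\zeta):=f_q(\zeta)+\rho\|\zeta-\mathbf c_{[q]}\|_2^2,\qquad G(\mathbf z):=\sum_qG_q(\mathbf z_{[q]}).$$
Let $\hat{\mathbf x}\in X$ satisfy $G(\hat{\mathbf x})\le\min_XG+\tau$. For a scale $\eta\ge\tau$, let
$$K_\eta:=\{\mathbf x\in X: G(\mathbf x)\le G(\hat{\mathbf x})+\eta\}.$$

**Definition 9.** A *frame* for a coordinate set $S$ is a family $\mathbf a^j\in K_{2\eta}$, $j\in S$, such that the matrix $E_S$ with columns $(\mathbf a^j-\hat{\mathbf x})_S$ is invertible and
$$\|E_S^{-1}(\mathbf a-\hat{\mathbf x})_S\|_\infty\le3\qquad\text{for all }\mathbf a\in K_\eta. \tag{2}$$

The midpoint of $\hat{\mathbf x}$ and a point of $K_{2\eta}$ lies in $K_\eta$. Hence (2) holds on $K_{2\eta}$ with 6 in place of 3.

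Fix a frame $(\mathbf a^{qj})_j$ for each overlap $O_q$. A list is a trajectory exactly when each stage agrees with its parent on the overlap. We relax these equalities by slack variables $y_q=y_q(\mathbf z)$, defined by
$$(\mathbf z_{[\pi(q)]})_{O_q}-(\mathbf z_{[q]})_{O_q}=E_{O_q}\,y_q,\qquad q\ge2. \tag{3}$$
Let $T_q$ consist of $q$ and its descendants. The slack $y_{qj}$ is given the price
$$\lambda_{qj}:=\sum_{i\in T_q}\big(G_i(\mathbf a^{qj}_{[i]})-G_i(\hat{\mathbf x}_{[i]})\big),$$
and the priced cost is
$$\mathcal L(\mathbf z):=G(\mathbf z)+\sum_{q,j}\lambda_{qj}\,y_{qj}(\mathbf z). \tag{4}$$
The slacks are linear in $\mathbf z$. Therefore $\mathcal L(\mathbf z)=\sum_q\mathcal L_q(\mathbf z_{[q]})$, where $\mathcal L_q$ is $G_q$ plus a linear function. On trajectories, $\mathcal L=G$.

To recover a trajectory from a list $\mathbf z$, define spliced lists $\mathbf d^{qj}$ as follows.

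- If $y_{qj}\ge0$, then $\mathbf d^{qj}$ follows $\mathbf a^{qj}$ on the stages in $T_q$ and $\hat{\mathbf x}$ on the other stages.
- If $y_{qj}<0$, then $\mathbf d^{qj}$ follows $\hat{\mathbf x}$ on $T_q$ and $\mathbf a^{qj}$ on the other stages.

The *shadow* of $\mathbf z$, named after the shadowing of pseudo-orbits, is
$$\mathbf x=\frac{1}{1+\omega}\Big(\mathbf z+\sum_{q,j}|y_{qj}|\,\mathbf d^{qj}\Big),\qquad\omega:=\sum_{q,j}|y_{qj}|. \tag{5}$$

### 3.2. The algorithm

**Algorithm 1** (*Shadowing Step*)**.** Given $\mathbf c\in X$, $0<\alpha\le\rho$ and $\tau>0$, set $\gamma:=1/\lceil2^{12}w^2h\rho/\alpha\rceil$ and compute $\hat{\mathbf x}$. For $\eta=\tau,2\tau,4\tau,\dots$, up to the first value that is at least $\rho wh$, do the following.

1. Compute frames for all windows and overlaps, and form the functions $\mathcal L_q$. Write $\chi_q(\zeta):=E_{W_q}^{-1}(\zeta-\hat{\mathbf x}_{[q]})$.
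2. For each $q$ and each grid point $g\in(\gamma\mathbb Z\cap[-3,3])^{W_q}$, compute a *label* by minimizing
$$\mathcal L_q(\zeta)+(D_q/\gamma+\eta)\big(\|\chi_q(\zeta)-g\|_\infty-\gamma\big)_+ \tag{6}$$
over $[0,1]^{W_q}$ to accuracy $\gamma\eta$. Here $D_q$ is the bound on the oscillation of $\mathcal L_q$ given by its Lipschitz constant.
3. Call a list of labels *admissible* if $\|y_q\|_\infty\le36w\gamma$ for all $q\ge2$. By dynamic programming on the tree, find an admissible list that minimizes
$$\Psi(\mathbf z):=\mathcal L(\mathbf z)-(\rho+\alpha/2)\|\mathbf z-\mathbf c\|^2 .$$
If there is one, record its shadow.

Return the recorded trajectory with the least value of $f(\mathbf x)-\alpha\|\mathbf x-\mathbf c\|^2$.

### 3.3. Theoretical results

**Theorem 10** (*Shadowing Step*)**.** *For Problem 8 and any $\mathbf c\in X$, $0<\alpha\le\rho$ and $\tau>0$, one can compute $\mathbf x\in Y$ with*
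$$f(\mathbf x)\le\min_Yf+\alpha\|\mathbf x-\mathbf c\|^2+\tau \tag{7}$$
*in $(2wh\rho/\alpha)^{O(w)}\big(\langle Y\rangle+\log(2+(M+\rho)/\tau)\big)^{O(1)}$ operations.*

By (7), a short step certifies global optimality. Also, the choice $\alpha=\min\{\rho,\varepsilon/(2wh)\}$, $\tau=\varepsilon/2$ gives a worst case approximation scheme for fixed $w$ that meets the linear constraints exactly.

Two lemmas precede the proof. Let $M':=wh(M+2\rho)$, which is a Lipschitz constant in the maximum norm for both $G$ and $f-\alpha\|\cdot-\mathbf c\|^2$ on $X$. Let $\nu:=\min\{1/2,\tau/M'\}$.

**Lemma 11.** *For $|S|\le w$, a frame can be computed with $O(w^2\log(w/\nu))$ convex programs over $X$. The entries of $E_S^{-1}$ are at most $(w/\nu)^w$ in absolute value.*

**Proof.** We use the exchange method of [9]. Initially, $\mathbf a^j$ is obtained by moving coordinate $j$ of $\hat{\mathbf x}$ by $\pm\nu$ within $X$. Then $\mathbf a^j\in K_\eta$ and $|\det E_S|=\nu^{|S|}$.

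For each $j\in S$ and each sign, let $l(\mathbf a)=\pm(E_S^{-1}(\mathbf a-\hat{\mathbf x})_S)_j$, and minimize
$$\max\{G(\mathbf a)-G(\hat{\mathbf x})-\eta,\ \eta(3-l(\mathbf a))\}$$
over $X$ to accuracy $\eta$. If the value found is at most $\eta$, the point found lies in $K_{2\eta}$ and has $l(\mathbf a)\ge2$. We replace $\mathbf a^j$ by it, which at least doubles $|\det E_S|$, and begin the tests again. Otherwise the true minimum is positive, so $l<3$ on $K_\eta$.

When no test leads to a replacement, (2) holds. Since $|\det E_S|\le w^{|S|/2}$, there are $O(w\log(w/\nu))$ replacements. Cramer's rule gives the bound on the inverse at every point of the process. □

**Lemma 12** (*Shadowing*)**.** *The shadow $\mathbf x$ of any list $\mathbf z$ is a trajectory in $X$, and*
$$G(\mathbf x)\le\mathcal L(\mathbf z)+3\omega\eta. \tag{8}$$

**Proof.** The list $\mathbf d^{qj}$ agrees across every edge of the tree except the edge from $q$ to $\pi(q)$. On that edge, the left side of (3) evaluated at $|y_{qj}|\mathbf d^{qj}$ equals $-y_{qj}(\mathbf a^{qj}-\hat{\mathbf x})_{O_q}$. These terms cancel the disagreement $E_{O_q}y_q$ of $\mathbf z$. Thus (5) is a trajectory. It is a convex combination of lists, so it lies in $X$.

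If $y_{qj}\ge0$, then $G(\mathbf d^{qj})=G(\hat{\mathbf x})+\lambda_{qj}$. If $y_{qj}<0$, then $G(\mathbf d^{qj})=G(\mathbf a^{qj})-\lambda_{qj}$. In both cases
$$|y_{qj}|\,G(\mathbf d^{qj})\le|y_{qj}|\,(G(\hat{\mathbf x})+2\eta)+\lambda_{qj}y_{qj}.$$
Since $G$ is convex on lists,
$$(1+\omega)G(\mathbf x)\le\mathcal L(\mathbf z)+\omega(G(\hat{\mathbf x})+2\eta).$$
Finally, $G(\hat{\mathbf x})\le G(\mathbf x)+\eta$ because $\mathbf x\in X$. This gives (8). □

**Proof of Theorem 10.** Let $Y=X$, and let $\mathbf x^*$ minimize $f$.

*The scale.* Consider the smallest tested $\eta$ with $\eta\ge\rho\|\mathbf x^*-\mathbf c\|^2$, and put $R=\sqrt{\eta/\rho}$. Then
$$\|\mathbf x^*-\mathbf c\|\le R,\qquad\eta\le\tau+2\rho\|\mathbf x^*-\mathbf c\|^2. \tag{9}$$
We have $G(\mathbf x^*)\le f(\mathbf x^*)+\eta\le G(\hat{\mathbf x})+\eta$, so $\mathbf x^*\in K_\eta$. For $\mathbf a\in K_{2\eta}$,
$$G(\mathbf a)\le G(\mathbf x^*)+3\eta\le f(\mathbf a)+4\eta,\qquad\text{hence}\qquad\|\mathbf a-\mathbf c\|\le2R. \tag{10}$$
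Put $\omega_0:=36w^2h\gamma\le\alpha/(112\rho)$. Every admissible list has $\omega\le\omega_0$.

*A good admissible list.* By (2), some grid point $g$ lies within $\gamma$ of $\chi_q(\mathbf x^*_{[q]})$ in the maximum norm. Let $\mathbf z^\circ_{[q]}$ be its label. Comparing the label with $\mathbf x^*_{[q]}$ in (6) gives
$$\mathcal L_q(\mathbf z^\circ_{[q]})\le\mathcal L_q(\mathbf x^*_{[q]})+\gamma\eta,\qquad\|\chi_q(\mathbf z^\circ_{[q]})-g\|_\infty\le2\gamma .$$
Hence $\mathbf z^\circ_{[q]}-\mathbf x^*_{[q]}$ is a combination of at most $w$ vectors $(\mathbf a-\hat{\mathbf x})_{[q]}$ with $\mathbf a\in K_{2\eta}$, with coefficients at most $3\gamma$ in absolute value.

Restrict this difference to any overlap $O\subset W_q$ and apply $E_O^{-1}$. The result has maximum norm at most $3\gamma\cdot w\cdot6$. Each slack is the difference of two such terms, so $\mathbf z^\circ$ is admissible.

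By (10), we also have $\|\mathbf z^\circ-\mathbf x^*\|\le12w\gamma R\sqrt h\le\omega_0R/3$. Thus
$$\|\mathbf z^\circ-\mathbf c\|^2\ge\|\mathbf x^*-\mathbf c\|^2-\omega_0R^2,\qquad\mathcal L(\mathbf z^\circ)\le G(\mathbf x^*)+\omega_0\eta .$$
Using $\rho+\alpha/2\le3\rho/2$, we obtain
$$\Psi(\mathbf z^\circ)\le f(\mathbf x^*)-\tfrac\alpha2\|\mathbf x^*-\mathbf c\|^2+2.5\,\omega_0\eta. \tag{11}$$

*The selected list.* Let $\mathbf z$ be the list chosen in step 3, and let $\mathbf x$ be its shadow. By (10), $\|\mathbf d^{qj}-\mathbf c\|^2\le8R^2$. Then (5) gives $\|\mathbf z-\mathbf c\|\le(1+\omega_0)\|\mathbf x-\mathbf c\|+3\omega_0R$. Since $\omega_0\le1$,
$$\|\mathbf z-\mathbf c\|^2\le(1+9\omega_0)\|\mathbf x-\mathbf c\|^2+15\omega_0R^2 .$$
Together with Lemma 12 and $13.5\rho\omega_0\le\alpha/2$, this yields
$$\Psi(\mathbf z)\ge f(\mathbf x)-\alpha\|\mathbf x-\mathbf c\|^2-25.5\,\omega_0\eta. \tag{12}$$
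By (9), $28\omega_0\eta\le\tau/4+\frac\alpha2\|\mathbf x^*-\mathbf c\|^2$. So (11), (12) and $\Psi(\mathbf z)\le\Psi(\mathbf z^\circ)$ imply (7). The final selection among the scales preserves (7).

*The cost.* There are logarithmically many scales. At each scale, a stage has at most $(7/\gamma)^w$ labels, and the dynamic program examines at most $h(7/\gamma)^{2w}$ pairs. By Lemma 11, in each convex program the ratio of Lipschitz constant to accuracy has logarithm $O(w\log(wh/(\gamma\nu)))$. The stated bound follows.

*General $Y$.* Let $r(\mathbf x)$ be the sum over stages of the largest violation of that stage's linear inequalities. It is convex stage by stage. By Hoffman's bound for rational systems [15, Theorem 10.5], $\operatorname{dist}_\infty(\mathbf x,Y)\le\beta\,r(\mathbf x)$ on $X$, for an explicit $\beta$ with $\log\beta$ polynomial in $\langle Y\rangle$.

Apply the case $Y=X$ to $f+M'\beta r$ with tolerance $\tau/2$. The value of $\rho$ is unchanged, and the output satisfies
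$$f(\mathbf x)-\alpha\|\mathbf x-\mathbf c\|^2+M'\beta\,r(\mathbf x)\le\min_Yf+\tau/2 .$$
Round $\mathbf x$ to a dyadic point within $\tau/(4M')$, and find a nearest point $\mathbf x'\in Y$ to it in the maximum norm by linear programming. Then $\|\mathbf x'-\mathbf x\|_\infty\le\beta r(\mathbf x)+\tau/(2M')$, so $\mathbf x'$ satisfies (7). □

**Corollary 13** (*Linear Convergence*)**.** *Suppose that for some $\mathbf x^*\in Y$ and $\mu,\theta>0$,*
$$f(\mathbf x)\ge\min_Yf-\theta+\mu\|\mathbf x-\mathbf x^*\|^2\qquad\text{on }Y.$$
*Let $\alpha\le\min\{\rho,\mu/32\}$ and $\tau\le\theta/4$. From any $\mathbf x^{(0)}\in X$, let $\mathbf x^{(k)}$ be the output of Theorem 10 for $\mathbf c=\mathbf x^{(k-1)}$. Then $\alpha\|\mathbf x^{(k)}-\mathbf x^{(k-1)}\|^2\le\theta/2$ for all $k\ge1$ with $15^{k-1}\ge16\alpha wh/\theta$.*

**Proof.** Put $e_k=\|\mathbf x^{(k)}-\mathbf x^*\|^2$. By (7),
$$\mu e_k\le\tfrac54\theta+\tfrac{\mu}{16}(e_k+e_{k-1}).$$
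Hence $e_k\le e_{k-1}/15+4\theta/(3\mu)$, and so $e_k\le15^{-k}wh+10\theta/(7\mu)$. It follows that
$$\alpha\|\mathbf x^{(k)}-\mathbf x^{(k-1)}\|^2\le2\alpha(e_k+e_{k-1})\le4\alpha\,15^{1-k}wh+\tfrac5{28}\theta\le\tfrac\theta2 .\qquad\square$$

## 4. The convex shadowing algorithm

### 4.1. The penalized problem

A clause with several members has concave kinks in its penalty, so we smooth it. For $s>0$ and a vector $a$, define
$$\operatorname{smax}_s(a):=\max_{p\ge0,\ \sum_jp_j=1}\Big(p^Ta+\frac s2(1-\|p\|_2^2)\Big).$$
The maximizer is the projection of $a/s$ onto the simplex. It is also the gradient of $\operatorname{smax}_s$, which is therefore $(1/s)$-Lipschitz. We have
$$\max_ja_j\le\operatorname{smax}_s(a)\le\max_ja_j+s/2,$$
with equality on the left if one entry exceeds all the others by at least $s$.

Let $v_C^s:=\operatorname{smax}_s((\phi_j-b_j)_{j\in C})$ and $v_C^0:=v_C$. For a weight $\kappa$ and a level $t$, define
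$$P^s_t(\mathbf x):=J(\mathbf x)+2\kappa\sum_q\max_{C\in\mathcal C_q}\big(t-v_C^s(\mathbf x)\big)_+ ,$$
where an empty maximum is zero. Then
$$P^0_t-\kappa hs\le P^s_t\le P^0_t. \tag{13}$$

The gradient of $v_C^s$ has norm at most $L$ and Lipschitz constant at most $L+mL^2/s$. Assign each term $\xi_ix_i$ to one window containing $i$. Then $P_t^s$ is an instance of Problem 8, with $M=L+w+2\kappa L$ and any $\rho\ge L/2+\kappa(L+mL^2/s)$.

### 4.2. The CSA algorithm

**Algorithm 2** (*CSA*)**.** Given $\varepsilon\in(0,1]$, perform the following round for $\kappa=2wh,4wh,8wh,\dots$

1. Set
$$\alpha=\frac1\kappa,\quad s=\frac1{hL^2\kappa^4},\quad\theta=\min\Big\{\frac\varepsilon{3h},\frac1{L^2\kappa^3}\Big\},\quad\tau=\frac\theta4,\quad\rho=4mhL^4\kappa^5,$$
and let $f=P^s_{b_0+\theta/\kappa}$.
2. From any $\mathbf x^{(0)}\in X$, perform $k=1+\lceil\log_{15}(8/\theta)\rceil$ shadowing steps on $f$ over $Y$, as in Corollary 13.
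3. Compute $\ell:=f(\mathbf x^{(k)})-\alpha\|\mathbf x^{(k)}-\mathbf x^{(k-1)}\|^2-\tau-2h\theta$.
4. If $\ell>B$, report infeasibility and stop. If $\mathbf x^{(k)}$ satisfies (1) and $J(\mathbf x^{(k)})\le\ell+\varepsilon$, return it with the inputs $u_q=-H_q^{-1}F_q$ and the bound $\ell$, and stop.

The algorithm does not need to know $\sigma$.

### 4.3. Theoretical results

**Theorem 14** (*Global Optimality of CSA*)**.** *Let Assumptions 2 to 6 hold.*

*(i) For every value of the perturbation, any answer of Algorithm 2 is correct. A report of infeasibility is true. A returned trajectory satisfies the dynamics and all constraints of Problem 7 exactly, and its cost is within $\varepsilon$ of the global optimum.*

*(ii) For every $\delta\in(0,1)$ there is an event of probability at least $1-\delta$, not depending on $\varepsilon$, on which Algorithm 2 stops after at most*
$$\Big(\frac{2whmL}{\sigma\delta}\Big)^{O(w)}\big(\langle Y\rangle+\log(2/\varepsilon)\big)^{O(1)}$$
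*operations. The implied constants are absolute.*

To prove the theorem, we identify a deterministic condition under which a round succeeds, and then show that the condition is likely. Let $v:=\min_Cv_C$ and
$$V(t):=\min\big\{B+2,\ \inf\{J(\mathbf x):\mathbf x\in Y,\ v(\mathbf x)\ge t\}\big\}.$$
The function $V$ is nondecreasing, with values in $[-B,B+2]$. The number $V(b_0)$ is the optimal value if Problem 7 is feasible, and is $B+2$ otherwise.

**Definition 15.** Problem 7 is *$\kappa$-conditioned* if the following three conditions hold.

- (C1) $|V(t)-V(b_0)|\le\kappa|t-b_0|$ for all $t\in\mathbb R$.
- (C2) There is $\mathbf x^*\in Y$ with $P^0_{b_0}(\mathbf x)\ge P^0_{b_0}(\mathbf x^*)+(64/\kappa)\|\mathbf x-\mathbf x^*\|^2$ on $Y$.
- (C3) If Problem 7 is feasible, then in each clause the numbers $\phi_j(\mathbf x^*)-b_j-b_0$ have one of two properties: one of them exceeds $1/\kappa$, or all but one of them are below $-1/\kappa$.

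Condition (C1) makes the penalty exact. Indeed, let $\mathbf x\in Y$ have $v(\mathbf x)<b_0$. Then $J(\mathbf x)\ge V(v(\mathbf x))\ge V(b_0)-\kappa(b_0-v(\mathbf x))$. Hence, for every $t\ge b_0$,
$$P^0_t(\mathbf x)\ge J(\mathbf x)+2\kappa(t-v(\mathbf x))>V(b_0)+2\kappa(t-b_0). \tag{14}$$
So if Problem 7 is feasible and (C1) and (C2) hold, then $\mathbf x^*$ is its unique optimum and $P^0_{b_0}(\mathbf x^*)=V(b_0)$.

**Proposition 16** (*Termination*)**.** *If Problem 7 is $\kappa$-conditioned for a weight $\kappa$ tested by Algorithm 2, then the algorithm stops in that round or earlier.*

**Proof.** Write $t=b_0+\theta/\kappa$ and $V_0=V(b_0)$. Note that $\kappa\ge2$, $\alpha wh\le1/2$ and $\kappa hs=1/(L^2\kappa^3)\le1/8$.

Suppose first that Problem 7 is infeasible. By (13) and (14), $f\ge B+2-1/8$ on $Y$. Therefore $\ell\ge B+2-1/8-1/2-3h\theta>B$, and the algorithm stops.

Suppose now that it is feasible. Let $U$ be the set of $\mathbf x\in Y$ with $\|\mathbf x-\mathbf x^*\|\le1/(4L\kappa)$. On $U$, each $\phi_j$ differs from its value at $\mathbf x^*$ by at most $1/(4\kappa)$. For a clause of the first kind in (C3), we have $v_C^s\ge v_C\ge t$ on $U$, so both penalties vanish. For a clause of the second kind, the remaining member holds at $\mathbf x^*$. It exceeds the others on $U$ by at least $1/(2\kappa)\ge s$, so $v_C^s=v_C$. Thus
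$$f=P_t^0\quad\text{on }U. \tag{15}$$

Outside $U$ we have $(32/\kappa)\|\mathbf x-\mathbf x^*\|^2\ge2/(L^2\kappa^3)\ge\kappa hs$. Since $P^0_t\ge P^0_{b_0}$, it follows from (C2), (13) and (15) that
$$f(\mathbf x)\ge V_0+(32/\kappa)\|\mathbf x-\mathbf x^*\|^2\quad\text{on all of }Y. \tag{16}$$

By (C1), $V(t)\le V_0+\theta<B+2$. So some $\mathbf x\in Y$ has $v(\mathbf x)\ge t$ and $J(\mathbf x)\le V_0+\theta$, which gives $\min_Yf\le V_0+\theta$. Corollary 13 therefore applies with $\mu=32/\kappa$, and $\alpha\|\mathbf x^{(k)}-\mathbf x^{(k-1)}\|^2\le\theta/2$. By (7),
$$f(\mathbf x^{(k)})\le V_0+\theta+\theta/2+\theta/4<V_0+2\theta .$$

By (16) and $\theta\le1/(L^2\kappa^3)$, the point $\mathbf x^{(k)}$ lies in $U$. Then (15) gives $P^0_t(\mathbf x^{(k)})<V_0+2\theta$, and (14) shows that $\mathbf x^{(k)}$ is feasible. Finally,
$$J(\mathbf x^{(k)})\le f(\mathbf x^{(k)})\le\ell+\tfrac34\theta+2h\theta\le\ell+\varepsilon .\qquad\square$$

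The next lemma is the weak type maximal inequality for monotone functions.

**Lemma 17.** *Let $\psi:\mathbb R\to\mathbb R$ be monotone, with values in an interval of length $D$, and let $A>0$. The set of $t$ such that $|\psi(t')-\psi(t)|>A|t'-t|$ for some $t'$ has measure at most $5D/A$.*

**Proof.** Each such $t$ is an endpoint of a closed interval $I$ across which $\psi$ changes by more than $A|I|$. These intervals have bounded length. By Vitali's lemma, there is a disjoint subfamily whose fivefold enlargements cover them all. By monotonicity, the lengths in the subfamily sum to at most $D/A$. □

**Lemma 18** (*Conditioning*)**.** *For each fixed $\kappa$, Problem 7 fails to be $\kappa$-conditioned with probability at most $700\,Lw^2h^2m/(\sigma\kappa)$.*

**Proof.** The events below are Borel, so we may condition on all variables but one.

*(C1).* The function $V$ does not depend on $b_0$. By Lemma 17, (C1) fails with probability at most $5(2B+2)/(\sigma\kappa)$.

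*(C2).* Fix a coordinate $i$ and all variables except $\xi_i$. Let $\Phi(t)$ be the minimum of $P^0_{b_0}$ over $Y$ when $\xi_i=t$, and let $\psi(t)\in[0,1]$ be the $i$th coordinate of a minimizer. Then $\Phi$ is concave on $\mathbb R$, and $\psi$ is a nonincreasing selection of its supergradients.

Put $A=\kappa/(128wh)$. By Lemma 17, except with probability $5/(A\sigma)$ we have $|\psi(\xi_i+t)-\psi(\xi_i)|\le A|t|$ for all $t$. In that case, for every $\mathbf x\in Y$ with $i$th coordinate $x_i$, integration gives
$$P^0_{b_0}(\mathbf x)+tx_i\ge\Phi(\xi_i+t)\ge\Phi(\xi_i)+t\psi(\xi_i)-At^2/2 .$$
Choosing $t=(\psi(\xi_i)-x_i)/A$ yields
$$P^0_{b_0}(\mathbf x)-\min_YP^0_{b_0}\ge\frac{(x_i-\psi(\xi_i))^2}{2A}.$$
If this holds for all $i$, the minimizer $\mathbf x^*$ is unique. Since $\|\cdot\|^2\le wh\|\cdot\|_\infty^2$, condition (C2) follows. The probability of failure is at most $5N/(A\sigma)\le640w^2h^2/(\sigma\kappa)$.

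*(C3).* For each $j$ in a clause with at least two members, delete $j$ from its clause. If the resulting problem is feasible, let $\mathbf x^j$ be its lexicographically first optimum. This point does not depend on $b_j$. So, except with probability $2m/(\sigma\kappa)$, every such point satisfies
$$|\phi_j(\mathbf x^j)-b_j-b_0|>1/\kappa. \tag{17}$$

Assume (17), (C1), (C2) and feasibility, so that $\mathbf x^*$ is the unique optimum. If $\mathbf x^*$ satisfies a member of the clause other than $j$, it stays feasible when $j$ is deleted. Deletion only shrinks the feasible set, so $\mathbf x^j=\mathbf x^*$.

If two or more members of a clause hold at $\mathbf x^*$, then (17) shows that each of them holds with slack greater than $1/\kappa$. If exactly one holds, then (17) shows that all the others are violated by more than $1/\kappa$. This is (C3).

Adding the three bounds, with $B=h(L+w)$, proves the lemma. □

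**Proof of Theorem 14.** (i) If $\mathbf x$ is feasible, each stage contributes at most $2\theta$ to the penalty in $f$. Hence $\min_Yf\le J(\mathbf x)+2h\theta$, and (7) gives $\ell\le J(\mathbf x)\le B$. Thus $\ell$ is a lower bound on the cost of every feasible trajectory, and both stopping rules are correct. The recovered inputs satisfy the dynamics by construction.

(ii) Let $\kappa$ be the first tested weight that is at least $700Lw^2h^2m/(\sigma\delta)$. It is deterministic and at most twice this number. By Lemma 18, the problem is $\kappa$-conditioned with probability at least $1-\delta$, and this event does not involve $\varepsilon$. On it, Proposition 16 shows that the algorithm stops by round $\kappa$.

There are $O(\log\kappa)$ rounds, each with $O(\log(hL\kappa/\varepsilon))$ shadowing steps. In each step, $\rho/\alpha\le4mhL^4\kappa^6$. Theorem 10 now gives the bound. □

## 5. Examples

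The examples in this section are analytical. No numerical experiments are reported.

Consider the mobile robot of [1], with banded weight matrices and a minimum speed $v_{\min}>0$. A window contains three planar positions, so $w=6$. The yaw rate is determined by
$$(x_q-x_{q-1})\times(x_{q+1}-x_q)=\|x_q-x_{q-1}\|_2^2\,u_q .$$
With nonnegative margins, the coefficient of $u_q$ can be replaced below $v_{\min}^2$ by a smooth positive function without changing the feasible set. Assumptions 4 and 5 then hold, with $L$ polynomial in $1/v_{\min}$ and the size of the data. A clearance from a convex obstacle $\mathcal O$ is expressed by $\operatorname{dist}(x_q,\mathcal O)^2-d_{\min}^2$, whose gradient is Lipschitz. A polygon with sharp corners is expressed by a clause.

For an arm with $n$ joints, finite differences give the torque as a smooth function of three consecutive configurations. Thus $w=3n$, and torque limits are clauses with one member. Contingency plans that share an initial segment are covered by the tree in Assumption 2.

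The last result shows that both perturbations and the assumption on the dynamics are needed. The reduction is of the standard kind used in [5,6].

**Proposition 19** (*Necessity*)**.** *With $w$ and $L$ bounded by absolute constants, each of the following tasks is NP-hard, whatever values the remaining perturbations take:*

*(a) deciding feasibility of Problem 7 when all margins are zero;*

*(b) finding an $\varepsilon$-optimal trajectory, with $\varepsilon$ given in binary, when $\xi=0$;*

*(c) deciding feasibility when Assumption 4 is dropped and the dynamics are nonlinear and underactuated.*

**Proof.** Let $a_1,\dots,a_h$ be positive integers with sum $A$. The Partition problem asks whether $\sum_q\pm a_q=0$ for some choice of signs. Take states $(s_q,t_q)\in[-1,1]^2$, rescaled to the unit cube, with $s_0=s_h=0$, and inputs
$$u_q=\big(s_q-s_{q-1}-a_qt_q/A,\ \ 1-t_q^2\big).$$
If a partition exists, then $\mathbf u=0$ is attainable. Otherwise, since $1-|t_q|\le1-t_q^2$, rounding each $t_q$ to a nearest sign gives
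$$1/A\le(h+1)\|\mathbf u\|_\infty .$$
Put $\varepsilon_0=1/((h+1)A)$.

For (a), impose $\|\mathbf u\|_\infty\le\varepsilon_0/2$. For (b), impose $\|\mathbf u\|_\infty\le10$, which is inactive for all margins. Minimize $\sum_q\|u_q\|_2^2$ with $\varepsilon=\varepsilon_0^2/2$.

For (c), add a state $e_q$ with $e_0=e_h=0$, and use a single input $u_q$ with the dynamics
$$t_q=u_q,\qquad s_q=s_{q-1}+a_qt_q/A,\qquad e_q=e_{q-1}+(1-t_q^2)/h .$$
These equations have a solution exactly when a partition exists. □

## 6. Conclusion

For robots of fixed dimension with smooth data and dynamics that can be solved for the input, global trajectory optimization under hard constraints has polynomial smoothed complexity, with polylogarithmic dependence on the accuracy. The output is exactly feasible for the perturbed problem and comes with a global lower bound. The proof rests on a deterministic step that relaxes the agreement between stages and restores it by a convex combination.

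The running time bound holds with high probability, not in expectation, and its degree in the horizon grows with the stage dimension. Whether hard constraints permit a bound that is nearly linear in the horizon remains open.
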